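# An Exact Convex System Level Parameterization for Constant Model Uncertainty under Fast Sampling and Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level tube-MPC optimizes over affine feedback policies with memory. This optimization is convex for a known plant, whereas model uncertainty is usually handled by overapproximation. This paper determines what such policies can achieve for a continuous-time plant whose constant matrices $(A,B,C)$ lie in an arbitrary compact set, when the loop has a fixed latency $\tau>0$ and the sampling period can be chosen freely. For exact measurements and uniformly piecewise smooth disturbances, the closure of the achievable closed-loop responses is an explicit affine space. Strict robust constraint satisfaction and the best robust decay rate are therefore characterized by convex problems, for any number of uncertain parameters. If the uncertainty regions of the non-decaying modes are separated, linear robust stabilization is possible if and only if $\tau\operatorname{Re}\lambda<\gamma$ for every such mode $\lambda$. Here $\gamma$ is the distance, measured by Siciak's extremal function, from the plants that have this mode to a complex plant that has lost it. We evaluate the test for several uncertainty classes and two benchmark systems. The controllers that approach these limits may have very high gain.

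## 1 Introduction

Robust model predictive control (MPC) becomes less conservative when the tube controller is optimized online. For a known plant, the disturbance feedback parameterization [3] and the system level parameterization (SLP) [4] turn the search over all affine policies into a convex problem. Convexity is lost under model uncertainty, because one controller has to produce the responses of all plants at once. Filter-based system level tube-MPC (SLTMPC) [2] restores it by covering the model error with a filtered additive disturbance. Sieber, Didier and Zeilinger [1] made this method recursively feasible and introduced an asynchronous implementation for fast sampling. Its feasible set is robust control invariant (RCI), so it also protects against models that change at every step, although the plant in [1] is time-invariant. This leaves two questions. What can affine policies achieve for a constant unknown model, and does the answer have a convex description?

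One line of work studies these questions for stabilization. For linear time-invariant controllers, there is an exact solution for an uncertain gain [5] and a convex parameterization for rank-one uncertainty [6]. Periodic controllers can enlarge gain margins and stabilize finite families [7], although the advantage in gain margin can disappear for strictly proper plants [9]. For polytopic uncertainty, sufficient linear matrix inequalities for periodic controllers with memory are given in [8]. Nonlinear dynamic state feedback stabilizes every compact family of stabilizable discrete-time plants, and nonlinearity is needed in general [10].

The work closest to ours is due to Miller [11,12]. His linear periodic controllers probe the plant rapidly, use it to multiply stored signals by its own Markov parameters, and thereby imitate a parameter-dependent control law. This requires many round trips through the plant in a negligible time. Any computation or communication delay limits the number of round trips, regardless of the sampling rate. We show that this limit describes the policy class completely.

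*Contributions:* We consider a fixed latency and a freely chosen sampling period.

(i) For every compact uncertainty set, we give an exact convex parameterization of the closure of all closed-loop responses (Theorem 1). It assumes exact measurements and uniformly piecewise smooth disturbances, which may have any size.

(ii) We express the optimal robust decay rate of linear feedback through linear best approximation problems (Theorem 2).

(iii) We bound this rate from both sides by a pluripotential version of the Hautus test. The bounds coincide if the modes are separated (Theorem 3).

The probing idea is Miller's, and counting polynomial degrees is standard in lower bounds for iterative methods [13]. The extremal function is due to Siciak, see [14]. Spectral theory of graded Banach algebras, which we use in Lemma 3, has been applied to extension problems in [15]. To our knowledge, the exact parameterization and the resulting stabilizability criterion are new. For a prescribed sampling period, we prove only the necessity statements.

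Section 2 fixes the notation and the problems. Section 3 derives the parameterization, and Section 4 determines the decay rate. Section 5 treats examples, including both benchmarks of [1], and Section 6 concludes. The Appendix evaluates the extremal function for several uncertainty classes.

## 2 Preliminaries

### 2.1 Notation & Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|f\|_{\mathcal Q}$ for the supremum of $\|f\|$ over $\mathcal Q$. The $k$-th elementary symmetric function of the eigenvalues of $M$ is $e_k(M)$. A strictly proper rational matrix $G(s)=\sum_{k\ge0}G_ks^{-k-1}$ has the Markov parameters $G_k$, whose entries we call *Markov entries*. Its McMillan degree at $\lambda$ is $\deg_\lambda G$, which is zero if $\lambda$ is not a pole. For $\kappa>1$ we set
$$g(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad g(1)=\infty .$$

We use four classical facts.

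- **(Kronecker)** A sequence consists of the Markov parameters of a rational matrix if and only if its infinite block Hankel matrix has finite rank. This rank is the McMillan degree.
- **(Runge)** A function holomorphic near a finite union of disjoint compact convex sets is a uniform limit of polynomials on a neighborhood of that union.
- **(Gelfand [16])** In a commutative unital complex Banach algebra, every character $\chi$ has norm one, and $\lim_j\|z^j\|^{1/j}=\max_\chi|\chi(z)|$ for every element $z$.
- **(Chebyshev–Bernstein)** If $\kappa>1$, $\deg p\le j$ and $|p|\le1$ on $[1,\kappa]$, then $|p(0)|\le e^{jg(\kappa)}$. The Chebyshev polynomial of this interval attains at least half of the bound.

### 2.2 Problem Formulation

The plant is
$$\dot x=Ax+Bu+w,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The real triple $(A,B,C)$ is constant, unknown, and contained in a compact set $\mathcal P$. The continuous-time counterpart of the setting in [1] has $C=I$ and a polytope $\mathcal P$.

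**Assumption 1.** The initial state lies in a bounded set $\mathcal X_0$, and the disturbance lies in a set $\mathcal W$ of signals on $[0,T]$. Outside one finite set of exceptional times, these signals are smooth. For each $k\ge0$, their $k$-th derivatives are uniformly bounded.

For example, $\mathcal W$ may consist of all signals with values in a polytope that are piecewise constant on a fixed grid. We write $\Omega=\mathcal P\times\mathcal X_0\times\mathcal W$.

A controller with latency $\tau>0$ and sampling period $h>0$ has the form
$$u(t)=v_k+\sum_{l\ge0:\ lh\le kh-\tau}K_{k,l}\,y(lh),\qquad t\in[kh,(k+1)h). \tag{2}$$
This is the block-lower-triangular policy class of the SLP with a delay. We call the controller *linear* if all $v_k$ vanish. The latency is given, while $h$ is a design variable.

**Problem 1 (Robust constraint satisfaction).** Let $\mathcal X,\mathcal U,\mathcal X_f$ be polytopes, with the origin in the interior of $\mathcal U$. Find a controller (2) such that, on all of $\Omega$,
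$$x(t)\in\mathcal X,\quad u(t)\in\mathcal U\quad(0\le t<T),\qquad x(T)\in\mathcal X_f. \tag{3}$$
A solution is *strict* if (3) holds with a uniform positive margin.

**Problem 2 (Robust decay rate).** Let $w=0$. Determine the infimum $\alpha^*$ of all $\alpha$ for which there are a linear controller (2) and a constant $c$ with $\|x(t)\|\le ce^{\alpha t}\|x(0)\|$ for all $t\ge0$, all $x(0)$, and all plants in $\mathcal P$.

We call $\mathcal P$ *linearly stabilizable* if $\alpha^*<0$.

## 3 Latency-based System Level Parameterization

At a fixed sampling period, the achievable responses need not form a convex set. Consider $x(k+1)=x(k)+b^\top u(k)$ with unknown $b\in\mathbb R^2$. Under linear feedback, the part of $x(2)/x(0)$ that is quadratic in $b$ is a product of two real linear forms. It can equal $b_1^2$ or $b_2^2$, but not their average. Fast sampling removes this obstruction, because many products can be formed during one latency interval.

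Let $y^0(s)$ be the output of (1) for $u=0$. We regard all signals as functions on $\Omega$, and write $G_k=CA^kB$.

**Definition 1 (Generators).** A *source* is either an entry of $y^0(s)$, with source time $s\in[0,T]$, or the constant $1$, with source time $s=-\tau$. A *generator* is a product
$$\xi=\ell_j\cdots\ell_1\,o,\qquad j\ge0,$$
of a source $o$ and Markov entries $\ell_i$. Its *release time* is $r(\xi)=s+(j+1)\tau$.

Let $\mathcal V$ be the real linear span of the input signals
$$\mathbb 1_{[t',t'')}(t)\,\xi\,v,\qquad v\in\mathbb R^m,\quad r(\xi)\le t'<t''\le T. \tag{4}$$
These inputs depend explicitly on the unknown plant. Their degree in the Markov entries may grow by one per latency interval. We consider the problem
$$\text{find }u\in\mathcal V\text{ such that (1) and (3) hold on }\Omega. \tag{5}$$
It is convex, since the state is affine in $u$. Each finite selection of signals (4) turns it into a semi-infinite linear program in their coefficients.

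### 3.1 Theoretical Guarantees

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $h$, the input of every controller (2) is a uniform limit of elements of $\mathcal V$ on $[0,T)\times\Omega$.*

*(b) Let $u^\circ\in\mathcal V$ and $\varepsilon>0$. For every sufficiently small $h$, there are a controller (2) and a set $E\subset[0,T)$ of measure less than $\varepsilon$ such that, on all of $\Omega$,*
$$\|u(t)-u^\circ(t)\|<\varepsilon\quad(t\notin E),\qquad \|u(t)\|<\varepsilon\quad(t\in E).$$

*Consequently, the uniform closure of the state responses of all controllers (2) is the closure of the affine space of responses to $\mathcal V$. The same statements hold for linear controllers if the constant source is omitted.*

**Proof.** (a) Let $\mathcal G(t)$ be the uniformly closed span of the generators with $r(\xi)\le t$. We have
$$y(lh)=y^0(lh)+\sum_{k<l}\Big(\int_{kh}^{(k+1)h}Ce^{A(lh-t)}B\,dt\Big)u(kh).$$
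Each integral is a series in the Markov parameters that converges uniformly on $\mathcal P$. Multiplication by a Markov entry raises a release time by $\tau$. Hence, if the entries of $u(kh)$ lie in $\mathcal G(kh)$ for all $k<l$, then those of $y(lh)$ lie in $\mathcal G(lh+\tau)$. By (2) and induction, the entries of $u(kh)$ lie in $\mathcal G(kh)$ for all $k$.

(b) We construct a controller that estimates each required generator $\xi$ by an affine function $\hat\xi$ of the samples. The construction has parameters $\delta,\sigma>0$ and $L\in\mathbb N$. Constants in $O(h)$ may depend on them, but are uniform on $\Omega$.

*Probes.* Suppose that $\hat\xi$ is available at a sampling instant. Apply $u=0$ during the $k+1$ preceding sampling intervals and $u=\sigma\hat\xi v$ during the $k+1$ following ones, where $v$ is a coordinate vector. Assume that this window contains no exceptional time and that $x$ and $\hat\xi$ are bounded. Then $y^{(k+1)}$ jumps by $\sigma G_kv\hat\xi$ at the midpoint, and $y^{(k+2)}$ is bounded on both halves. Subtracting the backward difference quotient of order $k+1$ from the forward one and dividing by $\sigma$ gives $G_kv\hat\xi+O(h)$. For any Markov entry $\ell$, a probe therefore provides
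$$\widehat{\ell\xi}=\ell\hat\xi+O(h). \tag{6}$$

*Schedule.* Write $u^\circ$ as a step function whose steps involve only generators released by their left endpoints. Let $\tilde u$ be obtained by setting the input to zero for the first $2\delta$ time units of each step. Then $\tilde u$ uses a generator $\xi$ only from time $r(\xi)+2\delta$ on.

The controller estimates the generators of $\tilde u$, their partial products, and their products with the entries of $G_0,\dots,G_L$. These are finitely many. A source with time $s$ is estimated from samples up to time $s$, as described below. Its $i$-th factor is applied by a probe at time
$$s+i\tau+\delta_i,\qquad \delta_i\in\big(\delta-\delta/i,\ \delta-\delta/(i+1)\big).$$
We choose the offsets so that all probe times are distinct and not exceptional, and then round them to the sampling grid. Probes at or after $T$ are not needed and are dropped.

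For small $h$, the windows are disjoint. Every probe respects the latency, because the offsets are positive and increase with $i$. Moreover, $\hat\xi$ uses only samples taken before $r(\xi)-\tau+\delta$.

Let $\hat u$ be $\tilde u$ with each generator replaced by its estimate. Outside the windows, the controller applies $\hat u$, with the zero intervals enlarged to the sampling grid. This also respects the latency.

*Sources.* The constant is known exactly. Consider $y^0(s)$. If $\tilde u$ uses $\xi$ before time $s$, then $r(\xi)+2\delta\le s$. The estimates $\widehat{\ell\xi}$ are thus formed from samples taken before $r(\xi)+\delta<s$. By (6), a linear combination of these estimates and the last sample at or before $s$ gives
$$\hat y^0(s)=y(s)-\sum_{k\le L}G_k\int_0^s\frac{(s-t)^k}{k!}\hat u(t)\,dt+O(h).$$
The applied input differs from $\hat u$ only for a total time $O(h)$. Therefore
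$$\hat y^0(s)-y^0(s)=\sum_{k>L}G_k\int_0^s\frac{(s-t)^k}{k!}\hat u(t)\,dt+O(h). \tag{7}$$

*Errors.* We treat the estimates in temporal order. Suppose that all earlier estimates of the generators of $\tilde u$ and of their partial products have error at most one. Then $\hat u$, the probe signals and $x$ are so far bounded independently of $L$ and $h$. By (6) and (7), the next such estimate has error at most
$$c\sum_{k>L}\|G_k\|_{\mathcal P}\frac{T^{k+1}}{(k+1)!}+O(h),$$
where $c$ is independent of $L$ and $h$. The series tends to zero as $L\to\infty$.

Let $E$ be the union of the zero intervals and the windows. Choose $\delta$ so that the zero intervals have total length below $\varepsilon/2$, and choose $\sigma$ so that the probes have amplitude below $\varepsilon$. Taking first $L$ large and then $h$ small closes the induction and proves (b).

The statement about state responses follows because $x$ depends continuously on $u\in L^1$, uniformly on $\mathcal P$. Neither part uses the constant source in the linear case. ∎

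**Corollary 1.** *Under Assumption 1, Problem 1 has a strict solution if and only if the convex problem (5) has one. In that case, it has a strict solution for every sufficiently small $h$.*

**Proof.** The approximations in Theorem 1 preserve strict constraints. On $E$, we use that the origin is interior to $\mathcal U$. ∎

The next result is a counterpart of Miller's results for constraints and disturbances.

**Corollary 2.** *Let Assumption 1 hold, and let distinct plants in $\mathcal P$ have distinct transfer functions. Suppose that Problem 1 has a strict solution for each plant separately, with some positive latency. Then it has a strict solution for $\mathcal P$ whenever $\tau$ is small enough.*

**Proof.** For a single plant, the Markov entries are constants. Its solution can thus be taken affine in finitely many delayed values of $y^0$. By continuity, the same expression is a strict solution for nearby plants. Cover $\mathcal P$ by finitely many such neighborhoods, and combine the inputs with a continuous partition of unity. The constraints remain strict by convexity.

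By the Stone–Weierstrass theorem, the partition functions can be approximated by polynomials in Markov entries, of some degree $j$. Set the input to zero on $[0,j\tau)$. For small $\tau$, the result lies in $\mathcal V$ and is still strict. Corollary 1 applies. ∎

**Remark 1.** If $\mathcal X_0=\mathcal X_f$ and the disturbance belongs to $\mathcal W$ in every period, restarting a solution every $T$ time units satisfies the constraints for all time. Here $h$ is chosen to divide $T$. No RCI set of the sampled plant is required.

## 4 Optimal Robust Decay Rate

Let $\mathcal F_j$ be the closure in $C(\mathcal P)$ of the complex polynomials of degree at most $j$ in finitely many Markov entries. For compact $\mathcal Q\subset\mathcal P$, define $\mathcal F_j(\mathcal Q)$ in the same way. For $j\ge1$, let
$$\mathcal I_j=\overline{\operatorname{span}}\,\{\,f\,A^kBFCA^l:\ f\in\mathcal F_{j-1},\ k,l\ge0,\ F\text{ a constant matrix}\,\}.$$
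This space is invariant under multiplication by polynomials in $A$, and $\mathcal F_i\mathcal I_j\subset\mathcal I_{i+j}$. Define
$$d_j=\inf_{Y\in\mathcal I_j}\big\|e^{A(j+1)\tau}+Y\big\|_{\mathcal P}. \tag{8}$$
Taking real parts shows that real $Y$ suffice in (8).

**Theorem 2.** *For every compact $\mathcal P$,*
$$\alpha^*=\inf_{j\ge1}\frac{\log d_j}{(j+1)\tau}=\lim_{j\to\infty}\frac{\log d_j}{(j+1)\tau}.$$
*Every rate $\alpha>\alpha^*$ is achieved by a periodic controller with finite memory.*

**Proof.** Take $T=(j+1)\tau$, $w=0$, and the unit ball as $\mathcal X_0$. The sources are the entries of $Ce^{As}x(0)$. Generators released before $T$ have at most $j-1$ Markov factors. Hence every input in $\mathcal V$ without the constant source gives $x(T)=(e^{AT}+Y)x(0)$ with $Y\in\mathcal I_j$.

Conversely, let $f$ be a real polynomial of degree at most $j-1$. For small $s,t>0$, short input pulses near $T-t$ produce $Y=f\,e^{At}BFCe^{As}$ in the limit. Taking derivatives at $s=t=0$ shows that the attainable $Y$ are dense in the real part of $\mathcal I_j$.

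By Theorem 1, $d_j$ is the infimum of the worst-case norm of the transition matrix over $[0,T]$. Thus the upper limit in the statement is at most $\alpha^*$. If $d_j<e^{\alpha T}$, choose a controller with transition norm below $e^{\alpha T}$ and with $h$ dividing $T$. Restarting it every $T$ time units achieves the rate $\alpha$. Hence $\alpha^*$ is at most the infimum. ∎

### 4.1 Virtual Plants

We next identify what obstructs the approximation (8).

**Definition 2 (Extremal function).** A *virtual plant* is a strictly proper rational matrix $G$ with complex coefficients and the input and output dimensions of (1). For compact $\mathcal Q\subset\mathcal P$, let
$$V(G;\mathcal Q)=\sup\Big\{\tfrac1j\log|p(G)|:\ j\ge1,\ \deg p\le j,\ \|p\|_{\mathcal Q}\le1\Big\}\in[0,\infty],$$
where $p$ ranges over polynomials in finitely many Markov entries.

This function vanishes on the transfer functions of $\mathcal Q$. It measures how quickly polynomials can separate $G$ from them.

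**Definition 3 (Clusters).** *Clusters* are finitely many disjoint compact convex sets $\mathcal S_i\subset\mathbb C$ that cover all spectra, such that the number $\nu_i\ge1$ of eigenvalues in $\mathcal S_i$ is the same for all plants. A cluster is *separated* if, for each plant, the eigenvalues in it have a common real part.

A single large cluster is always admissible. A cluster that carries one eigenvalue of any multiplicity is separated, and this eigenvalue may be uncertain. If $A$ is known, all clusters can be chosen separated.

Each plant and each cluster determine the monic polynomial $q$ whose roots are the eigenvalues in that cluster. Below, $q$ ranges over all polynomials obtained in this way. Let $\mathcal P_q$ be the compact set of plants that give $q$, and let $a(q)$ be the largest real part of a root. For a root $\lambda$ of multiplicity $\nu$, define
$$\gamma(q,\lambda)=\inf\{V(G;\mathcal P_q):\ \deg_\lambda G<\nu\},\qquad \gamma(q)=\min_{q(\lambda)=0}\gamma(q,\lambda). \tag{9}$$
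The infimum is over virtual plants in which the mode $\lambda$ is at least partly hidden. These quantities do not depend on $\tau$.

For a spectral projector $\pi$ of $A$ of rank $\nu$, we write
$$\mathbf C=[\pi B\ \cdots\ \pi A^{\nu-1}B],\qquad \mathbf O=\begin{bmatrix}C\pi\\ \vdots\\ CA^{\nu-1}\pi\end{bmatrix},\qquad \mathbf H=\mathbf O\mathbf C. \tag{10}$$
In each use below, Runge's theorem shows that $\pi$ is a uniform limit of polynomials in $A$ on the set of plants considered. The entries of $\mathbf H$ then lie in $\mathcal F_1$ of that set.

**Lemma 1.** *Let $v=V(G;\mathcal P_q)<\infty$. Then $p\mapsto p(G)$ extends to a linear multiplicative functional $\omega$ on $\bigcup_j\mathcal F_j(\mathcal P_q)$ with*
$$|\omega(f)|\le e^{jv}\|f\|_{\mathcal P_q},\qquad f\in\mathcal F_j(\mathcal P_q). \tag{11}$$
*If $\pi$ is the spectral projector for a set $\Lambda$ of roots of $q$, then*
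$$\operatorname{rank}\omega(\mathbf H)=\sum_{\lambda\in\Lambda}\deg_\lambda G. \tag{12}$$

**Proof.** Definition 2 gives (11) for polynomials. In particular, $p(G)=0$ if $p$ vanishes on $\mathcal P_q$. The functional is therefore well defined and extends by continuity.

For a polynomial $\varphi$, the matrix $\omega(C\varphi(A)B)$ is the sum of the residues of $\varphi G$. The spectra of the plants in $\mathcal P_q$ lie in the union of the roots of $q$ and the other clusters. Add the poles of $G$ to this union. By Runge's theorem, the residue identity extends to the function that equals $s^k$ near $\Lambda$ and zero near the rest of the union.

Thus the matrices $\omega(C\pi A^kB)$ are the Markov parameters of the sum of the principal parts of $G$ at $\Lambda$. By the Cayley–Hamilton theorem, they satisfy a recurrence of order $\operatorname{rank}\pi$, whose coefficients are constant on $\mathcal P_q$. Hence $\omega(\mathbf H)$ has the rank of their infinite Hankel matrix, which proves (12). ∎

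Now fix a cluster, with projector $\pi$ of rank $\nu$. Let $\mathcal J_j\subset\mathcal F_j$ be the span of all functions
$$D\,D'\,\overline{D''}\,f,\qquad f\in\mathcal F_{j-3\nu},$$
where $D,D',D''$ are $\nu\times\nu$ minors of $\mathbf H$. For $j<3\nu$, set $\mathcal J_j=\{0\}$. The next lemma shows that elements of $\mathcal J_j$ can be scheduled on the uncertain eigenvalues without raising the degree.

**Lemma 2.** *If $\zeta\in\mathcal J_j$ and $\psi$ is a continuous function of the polynomial $q$ of this cluster, then $\psi(q)\,\zeta\,\pi\in\mathcal I_j$.*

**Proof.** A minor has the form $D=\det(\mathbf O'\mathbf C')$, where $\mathbf O'$ consists of $\nu$ rows of $\mathbf O$ and $\mathbf C'$ of $\nu$ columns of $\mathbf C$. In a basis of the range of $\pi$, both are square. Consequently,
$$D\pi=\mathbf C'\operatorname{adj}(\mathbf O'\mathbf C')\,\mathbf O'\in\mathcal I_\nu .$$
Let $\lambda_1,\dots,\lambda_\nu$ be the roots of $q$. For every polynomial $\varphi$,
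$$D\prod_{k=1}^{\nu}\varphi(\lambda_k)=\det\big(\mathbf O'\varphi(A)\mathbf C'\big)\in\mathcal F_\nu .$$
By polarization, the products $\prod_k\varphi(\lambda_k)$ span all symmetric polynomials in the roots. Hence $D\,p(q)\in\mathcal F_\nu$ for every polynomial $p$ in the coefficients of $q$.

The space $\mathcal F_\nu$ is closed under conjugation, because the Markov entries are real. It follows that $D'\overline{D''}\,p_1(q)\overline{p_2(q)}\in\mathcal F_{2\nu}$ for all such polynomials $p_1,p_2$. The Stone–Weierstrass theorem gives $D'\overline{D''}\psi(q)\in\mathcal F_{2\nu}$. Multiplying by $D\pi$ and by $f\in\mathcal F_{j-3\nu}$ proves the claim. ∎

**Lemma 3.** *For each $q$ of this cluster, the numbers $\delta_j=\inf_{\zeta\in\mathcal J_j}\|1-\zeta\|_{\mathcal P_q}$ satisfy $\lim_j\delta_j^{1/j}\le e^{-\gamma(q)}$.*

**Proof.** Consider the formal series $\sum_jf_jz^j$ with $f_j\in\mathcal F_j(\mathcal P_q)$ and finite norm $\sum_j\|f_j\|_{\mathcal P_q}$. They form a commutative unital Banach algebra. The series with each $f_j$ in the closure of $\mathcal J_j|_{\mathcal P_q}$ form a proper closed ideal. The norm of $z^j$ in the quotient is $\delta_j$. By Gelfand's formula, $\varrho=\lim_j\delta_j^{1/j}$ exists, and some character $\chi$ that vanishes on the ideal has $|\chi(z)|=\varrho$.

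Assume $\varrho>0$, since otherwise there is nothing to prove. For $f\in\mathcal F_j(\mathcal P_q)$, set
$$\omega(f)=\chi(fz^j)/\chi(z)^j.$$
This value does not depend on the choice of $j$. The functional $\omega$ is linear and multiplicative, and $|\omega(f)|\le\varrho^{-j}\|f\|_{\mathcal P_q}$.

All products $\omega(D)\omega(D')\omega(\overline{D''})$ vanish. Hence either all $\omega(D)$ or all $\omega(\overline D)$ vanish. After replacing $\omega$ by $f\mapsto\overline{\omega(\overline f)}$ if necessary, we have $\operatorname{rank}\omega(\mathbf H)<\nu$.

The Hankel minors of order $n+1$ of the sequence $CA^kB$ vanish identically. The same therefore holds for the sequence $\omega(CA^kB)$. By Kronecker's theorem, this sequence belongs to a virtual plant $G$. We have $p(G)=\omega(p)$ for all polynomials, so $V(G;\mathcal P_q)\le-\log\varrho$, and $\omega$ is the functional of Lemma 1. By (12), the degree of $G$ at some root of $q$ is less than the multiplicity of that root. Thus $\gamma(q)\le-\log\varrho$. ∎

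### 4.2 Theoretical Guarantees

**Theorem 3.** *For every compact $\mathcal P$, every choice of clusters, and every $\tau>0$,*
$$\sup_q\max_{q(\lambda)=0}\Big(\operatorname{Re}\lambda-\frac{\gamma(q,\lambda)}{\tau}\Big)\ \le\ \alpha^*\ \le\ \sup_q\Big(a(q)-\frac{\gamma(q)}{\tau}\Big). \tag{13}$$
*If all clusters are separated, both inequalities are equalities. If all clusters that meet the closed right half-plane are separated, then $\mathcal P$ is linearly stabilizable if and only if*
$$\tau\operatorname{Re}\lambda<\gamma(q,\lambda) \tag{14}$$
*for every $q$ and every root $\lambda$ of $q$ with $\operatorname{Re}\lambda\ge0$.*

**Proof.** *Lower bound.* Let $\lambda$ be a root of $q$ of multiplicity $\nu$. Let $G$ satisfy $\deg_\lambda G<\nu$ and $v=V(G;\mathcal P_q)<\infty$, and take $\omega$ from Lemma 1. We work on $\mathcal P_q$ and use (10) with the projector $\pi$ for $\lambda$.

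Let $X=e^{AT}+Y$, where $Y$ is a finite sum of the functions that span $\mathcal I_j$. Since $(A-\lambda I)^\nu\pi=0$, we can write
$$Z:=\pi e^{-AT}X\pi=\pi+\mathbf C\mathbf F\mathbf O,$$
where the entries of $\mathbf F$ lie in $\mathcal F_{j-1}(\mathcal P_q)$. The matrices $\mathbf C\mathbf F\mathbf O$ and $\mathbf F\mathbf H$ have the same nonzero eigenvalues. Hence $e_k(Z)\in\mathcal F_{kj}(\mathcal P_q)$ for $k\le\nu$. Computing the determinant of $Z-\pi$ on the range of $\pi$ gives
$$\sum_{k=0}^{\nu}(-1)^{\nu-k}e_k(Z)=e_\nu(\mathbf F\mathbf H).$$
The functional $\omega$ annihilates the right-hand side, because $\operatorname{rank}\omega(\mathbf H)<\nu$. Using $e_0=1$ and (11), we obtain
$$1\le\sum_{k=1}^{\nu}\binom{\nu}{k}\big(e^{jv}\|Z\|_{\mathcal P_q}\big)^k.$$
Thus $\|Z\|_{\mathcal P_q}\ge(2^{1/\nu}-1)e^{-jv}$. Also, $\|\pi e^{-AT}\|_{\mathcal P_q}=O\big((1+T)^ne^{-T\operatorname{Re}\lambda}\big)$. It follows that
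$$\|X\|_{\mathcal P}\ge c\,(1+T)^{-n}e^{T\operatorname{Re}\lambda-jv}, \tag{15}$$
with $c>0$ independent of $j$, $T$ and $Y$. By density, this holds for all $Y\in\mathcal I_j$. Setting $T=(j+1)\tau$ and applying Theorem 2 gives $\alpha^*\ge\operatorname{Re}\lambda-v/\tau$. Taking the infimum of $v$ proves the lower bound.

*Upper bound.* We prove the stronger implication
$$\alpha>a(q)-\gamma(q)/\tau\ \text{ for every }q\quad\Longrightarrow\quad\alpha^*<\alpha. \tag{16}$$
Fix a cluster with projector $\pi$, and one of its polynomials $q_0$. By Lemma 3, there are $j_0$ and $p_0\in1-\mathcal J_{j_0}$ with
$$|p_0|<e^{j_0\tau(\alpha-a(q_0))}\quad\text{on }\mathcal P_{q_0}.$$
By continuity and compactness, there is $\eta>0$ such that $|p_0|\le e^{j_0\tau(\alpha-\eta-a(q))}$ on $\mathcal P_q$ for all $q$ near $q_0$.

Finitely many such neighborhoods cover the polynomials of the cluster. Denote their data by $p_l$ and $j_l$, and let $\psi_l$ be a subordinate partition of unity. Take one $\eta>0$ that works for all neighborhoods of all clusters, and let $j$ be any common multiple of all $j_l$. Then
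$$p=\sum_l\psi_l(q)\,p_l^{\,j/j_l}\qquad\text{satisfies}\qquad |p|\le e^{j\tau(\alpha-\eta-a(q))}\ \text{ on }\mathcal P_q.$$
Since $1-p_l^{\,j/j_l}\in\mathcal J_j$, Lemma 2 gives $(1-p)\pi e^{AT}\in\mathcal I_j$ for $T=(j+1)\tau$.

A Schur decomposition on the range of $\pi$ shows that $\|\pi e^{AT}\|\le c(1+T)^ne^{Ta(q)}$, uniformly over the plants. The cluster projectors sum to the identity. Summing over the clusters therefore yields
$$d_j\le\sum_{\text{clusters}}\|p\,\pi e^{AT}\|_{\mathcal P}\le c'(1+T)^ne^{j\tau(\alpha-\eta)},$$
with $c'$ independent of $j$. Theorem 2 gives $\alpha^*\le\alpha-\eta$, which proves (16) and (13).

For a separated cluster, all roots of $q$ have real part $a(q)$, so the two expressions in (13) agree. The necessity of (14) follows from the lower bound. For sufficiency, apply (16) with $\alpha=0$. Its hypothesis holds automatically if $a(q)<0$, and it follows from (14) otherwise. ∎

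**Remark 2.** The necessary condition also applies without latency at a prescribed sampling period $h$, which is the timing used in [1]. The proof of Theorem 1(a) then shows that $u(kh)$ involves at most $k$ Markov factors. The transition matrix at time $jh$ therefore lies in $e^{Ajh}+\mathcal I_j$. By (15), the lower bound in (13) holds with $\tau$ replaced by $h$.

### 4.3 Explicit Tests

The following evaluations of (9) are proved in the Appendix.

**Proposition 1.**

*(a) We have $\gamma(q,\lambda)>0$ if and only if $\lambda$ is controllable and observable for every plant in $\mathcal P_q$.*

*(b) Let $\lambda$ be a simple real root, and let the transfer functions of $\mathcal P_q$ form a convex set. Let $\mathcal R$ be the set of their residues at $\lambda$, and assume $0\notin\mathcal R$. Then $\gamma(q,\lambda)=g(\kappa)$, where*
$$\kappa=\inf\{t:\ 1\le\ell(R)\le t\text{ for all }R\in\mathcal R,\ \ell\text{ a real linear functional}\}.$$
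*For a polytope $\mathcal R$, this is a linear program.*

*(c) Let $A$ be known, let $C=I$, and let the entries of $B$ vary independently in the intervals $B^0_{kl}\pm\epsilon_{kl}$. Then $\mathcal P$ is linearly stabilizable if and only if*
$$\operatorname{rank}[\lambda I-A\ \ B]=n$$
*for every eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ and every complex $B$ whose entries lie in the filled ellipses with centers $B^0_{kl}$, real semi-axes $\epsilon_{kl}\cosh(\tau\operatorname{Re}\lambda)$, and imaginary semi-axes $\epsilon_{kl}\sinh(\tau\operatorname{Re}\lambda)$.*

*(d) Let $\mathcal P_0$ be a compact set of minimal realizations in which the characteristic polynomial determines the transfer function. Let $\bar a$ be the largest real part of a pole in $\mathcal P_0$. For $\mathcal P=\{(A,bB,C):(A,B,C)\in\mathcal P_0,\ b\in[1,\kappa]\}$,*
$$\alpha^*=\bar a-g(\kappa)/\tau .$$

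Part (d) needs no separation of the modes. It covers the plants $b/(s^n+a_1s^{n-1}+\dots+a_n)$ with $b\in[1,\kappa]$ and arbitrary compact intervals for the $a_k$. If $\bar a>0$, this family with $n+1$ parameters is linearly stabilizable exactly when $\kappa<\coth^2(\bar a\tau/2)$.

## 5 Examples

All examples use state feedback. They concern stabilizability, without the constraints and disturbances used in the experiments of [1].

### 5.1 Double Integrator

The first benchmark of [1] is the Euler discretization, with unit step, of
$$A=\begin{bmatrix}\theta_1&0.15\\0.1&0\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.1+\theta_2\end{bmatrix},\qquad|\theta_1|\le\epsilon_A,\quad|\theta_2|\le\epsilon_B .$$
The eigenvalues have opposite signs and form two separated clusters. The positive eigenvalue $\lambda=\big(\theta_1+\sqrt{\theta_1^2+0.06}\big)/2$ determines $\theta_1$. Its left eigenvector is $[\lambda,\ 0.15]$, so the residue is proportional to $1.1+2\lambda/3+\theta_2$.

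We apply Proposition 1(a),(b) and use $\cosh g(\kappa)=(\kappa+1)/(\kappa-1)$. The family is linearly stabilizable if and only if
$$\epsilon_B\cosh(\tau\lambda)<1.1+2\lambda/3$$
for all values of $\lambda$ that occur. For $\tau=1$ and $\epsilon_B=0.1$, the threshold is $\epsilon_A\approx4.38$.

### 5.2 Vertical Take-off and Landing (VTOL) Vehicle

The second benchmark of [1] has the continuous-time dynamics
$$\ddot p^x=k_1\theta,\qquad\ddot p^z=u^z,\qquad\ddot\theta=k_2\theta+u^\theta/I .$$
We let $k_1$, $k_2$ and the inertia $I$ vary independently in arbitrary compact intervals of positive numbers. The eigenvalues $0$ and $\pm\sqrt{k_2}$ form three separated clusters. The eigenvalue $0$ is always controllable, so it satisfies (14).

For fixed $k_2$, the transfer function is affine in $(1/I,k_1/I)$, which ranges over a convex set. The $\theta$-entry of the residue at $\sqrt{k_2}$ is proportional to $1/I$, and changing $I$ scales the entire residue. Proposition 1(b) thus applies with $\kappa=I_{\max}/I_{\min}$. The exact condition is
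$$I_{\max}/I_{\min}<\coth^2\!\big(\tau\sqrt{k_{2,\max}}/2\big),$$
regardless of the range of $k_1$. For $k_{2,\max}=5.67$ and $\tau=0.75$, which is ten time steps in [1], the right-hand side is approximately $1.97$.

### 5.3 Comparison with RCI Sets

For $0<\eta<1$ and $0<\epsilon\le1$, consider
$$A=\begin{bmatrix}1&\eta\\ \eta&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\ \theta\end{bmatrix},\qquad|\theta|\le\epsilon .$$
Controllability is lost at $\theta=\pm1$. By Proposition 1(c), the family is linearly stabilizable if and only if $\epsilon\cosh(\tau(1+\eta))<1$. This margin stays positive as $\eta\to0$.

Now sample with any $h\le1$, and let $\theta$ change at each step. In the coordinates $z=(\int_0^he^{At}dt)^{-1}x$, the dynamics are $z^+=e^{Ah}z+Bu$. Let $N(z)=\epsilon|z_1|+|z_2|$, and let $s_1,s_2\in\{\pm1\}$ be signs of $z_1,z_2$. The choice $\theta=-\epsilon s_1s_2$ removes the input from $\epsilon s_1z_1^++s_2z_2^+$. For every input, this gives
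$$N(z^+)\ge e^h\big(\cosh\eta h-\epsilon^{-1}\sinh\eta h\big)N(z).$$
If $\epsilon\ge2\sinh\eta$, the factor is at least $e^h(1-h/2)>1$. No bounded RCI set then contains a nonzero state. Hence any method whose feasible set is RCI, including that of [1], can fall short of the margin of linear feedback with memory by an arbitrarily large factor.

## 6 Conclusions

For a fixed latency and a freely chosen sampling period, the responses of affine feedback under constant model uncertainty have an exact convex description up to closure. This holds for every compact uncertainty set, given exact measurements and uniformly piecewise smooth disturbances. For separated modes, the optimal decay rate is determined by the virtual plants that hide a mode and by their extremal distance from the uncertainty set.

The constructions use weak probes and high-order differences. We have not bounded their gain, their sensitivity to measurement noise, or the required sampling rate. For overlapping modes, Theorem 2 remains exact, but we have not shown that either bound in (13) is attained in general. A necessary and sufficient condition for general polytopic uncertainty at a prescribed sampling period also remains open.

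## A Proof of Proposition 1

**(a)** Let $\nu$ be the multiplicity of $\lambda$. If $\lambda$ is uncontrollable or unobservable for a plant in $\mathcal P_q$, its transfer function has degree less than $\nu$ at $\lambda$ and satisfies $V=0$.

Otherwise, use (10) with the projector for $\lambda$, and let $f\in\mathcal F_{2\nu}(\mathcal P_q)$ be the sum of $|D|^2$ over the $\nu\times\nu$ minors of $\mathbf H$. This function is positive on $\mathcal P_q$, so $p=1-f/\|f\|_{\mathcal P_q}$ has norm less than one. Every $G$ in (9) with finite $V$ satisfies $\omega(p)=1$ by (12). Inequality (11) then bounds $V$ away from zero.

**(b)** The set $\mathcal R$ is compact and convex, and it does not contain zero. Let $\kappa_0$ be the largest $t\ge1$ with $\mathcal R\cap t\mathcal R\ne\emptyset$. Every $t$ that is feasible in the definition of $\kappa$ satisfies $t\ge\kappa_0$. For $t>\kappa_0$, strict separation gives a linear functional with $\max_{\mathcal R}\ell<t\min_{\mathcal R}\ell$. Its minimum is positive, so after scaling $1\le\ell\le t$ on $\mathcal R$. Hence $\kappa=\kappa_0$.

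The residue is $C\pi B=\mathbf H$, so $\ell(\mathbf H)\in\mathcal F_1(\mathcal P_q)$. Suppose that $G$ has no pole at $\lambda$ and that $V(G;\mathcal P_q)$ is finite. Then $\omega(\mathbf H)=0$. Applying (11) to the Chebyshev polynomials of $[1,t]$, evaluated at $\ell(\mathbf H)$, gives $V\ge g(t)$. Letting $t\downarrow\kappa$ proves $\gamma\ge g(\kappa)$, which settles the case $\kappa=1$.

If $\kappa>1$, choose two plants with residues $R$ and $\kappa R$. Parameterize the line through their transfer functions as $G^b$, so that $G^b$ has residue $bR$. By convexity, $G^b$ belongs to the family for $b\in[1,\kappa]$. The virtual plant $G^0$ has no pole at $\lambda$. Restricting polynomials to this line and applying the Chebyshev–Bernstein inequality gives $V(G^0;\mathcal P_q)\le g(\kappa)$.

**(c)** Take the distinct eigenvalues as clusters, so that $\mathcal P_q=\mathcal P$. A virtual plant with finite $V$ satisfies every affine relation among the Markov entries of the family. It therefore equals $(sI-A)^{-1}B$ for some $B$ in the complex affine hull of the box. Its degree at $\lambda$ is deficient exactly when $\operatorname{rank}[\lambda I-A\ \ B]<n$.

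Polynomials of degree at most $j$ in the Markov entries are precisely those of degree at most $j$ in $B$. By Siciak's product formula [14, Chapter 5], the extremal function of a product of intervals is the maximum of the extremal functions of its factors. For $[-1,1]$, the sublevel set at height $r\ge0$ is the filled ellipse with semi-axes $\cosh r$ and $\sinh r$. The sublevel sets of $V$ are thus compact, so the infimum in (9) is attained whenever it is finite. Condition (14) is therefore the stated rank condition.

**(d)** Use a single cluster, so that $q$ is the characteristic polynomial. The transfer functions of $\mathcal P_q$ are $bG^q$ with $b\in[1,\kappa]$, where $G^q$ has McMillan degree $n$. If $\kappa=1$, only $G^q$ has finite $V$, and $\gamma(q,\lambda)=\infty$.

If $\kappa>1$, a virtual plant with finite $V$ equals $bG^q$ for some $b\in\mathbb C$. It is deficient at a root of $q$ exactly when $b=0$. Since $b$ is a constant multiple of a Markov entry, the Chebyshev–Bernstein inequality gives $V(0;\mathcal P_q)=g(\kappa)$. In both cases $\gamma(q,\lambda)=g(\kappa)$ for every root, and both bounds in (13) equal $\bar a-g(\kappa)/\tau$. ∎
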